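\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Open Problem}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Od}{\mathbb{O}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Fb}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}

\title{Effective Shifts on $\Z^2$ with Polylogarithmic KT Complexity Are Sofic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sufficient condition for soficness stated purely in terms of resource-bounded Kolmogorov complexity, which answers a question of Destombes and Romashchenko. An effective shift on $\Z^2$ is sofic if each of its $n\times n$ patterns has a program of length polylogarithmic in $n$ that computes any requested letter in polylogarithmic time. No relation between the programs for different patterns is assumed. For effective shifts with block complexity $O(n^c)$, length and time $O(n^\varepsilon)$ suffice, where $\varepsilon>0$ depends only on $c$. We also show that the analogous statement for programs of logarithmic length that print the whole pattern in polynomial time is a question of circuit complexity. It is true if $\E$ has nondeterministic circuits of size $O(2^{\beta m})$ for every $\beta>0$, and false if $\E$ lacks such circuits for some $\beta>2/3$.
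\end{abstract}

\section{Introduction}

A \emph{shift} consists of all colorings of a grid that avoid some family of finite patterns. It is \emph{of finite type} (an SFT) if the family can be chosen finite, and \emph{effective} if the family can be enumerated by an algorithm. Between these two classes lie the \emph{sofic} shifts, the letter-to-letter images of SFTs. Their constraints can be enforced by local rules with the help of hidden colors. On the line, a shift is sofic exactly when it has finitely many follower sets.

\bigskip
\noindent\textbf{Two-dimensional shifts.}
On the plane no comparable criterion is known. The classical obstacles to soficness \cite{dls,kass-madden,pavlov} express the fact that the border of an $n\times n$ square carries only $O(n)$ bits. One might hope that an effective shift is sofic whenever its patterns have much shorter descriptions. The next two examples show that the matter is more delicate.

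\begin{example}[short descriptions that are slow to decode]\label{ex:deep}
Destombes and Romashchenko \cite{dr} constructed an effective non-sofic shift in which every $n\times n$ pattern has Kolmogorov complexity $O(\log n)$. In particular, the number of these patterns is polynomial in $n$. The shift is not sofic because every program of length $O(n)$ for such a pattern needs a very long time.
\end{example}

\begin{example}[sparse shifts]\label{ex:sparse}
Let $\alpha<1$. Destombes \cite{destombes} proved that an effective black-and-white shift is sofic if its $n\times n$ patterns contain at most $n^\alpha$ black letters. Here a pattern is described by the list of its black cells, and this list is easy to decode.
\end{example}

So the cost of decoding matters. The paper \cite{dr} ends with the problem of finding \emph{sufficient} conditions for soficness in terms of resource-bounded Kolmogorov complexity.

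Besides Example~\ref{ex:sparse}, the known sofic families include substitution shifts \cite{mozes}, lifts of effective one-dimensional shifts \cite{as,drs} (following \cite{hochman}), and seas of squares \cite{westrick}. The closest work to ours is that of Callard, Guillon, Paviet Salomon and Vanier \cite{cgpv}. They recover all these families from one theorem on sequences of substitutions over growing alphabets, subject to bounds on the information and the computation at each level. In these results the descriptions on consecutive scales are linked by an efficient procedure: for instance, lists of black cells are concatenated.

A bound on Kolmogorov complexity provides no such link. The programs for a square and for its four quarters may have nothing in common, and to confirm that they describe the same letters is to solve a $\mathsf{coNP}$-complete problem. Trying all cells does not help, since this would take at least the whole area of the square on each of infinitely many scales.

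In this paper we show that the link is not needed. We use the time-bounded Kolmogorov complexity $\KT$ of \cite{abkmr}, which charges for the length of a program plus the time it takes to produce one requested letter. Our main result (Theorem~\ref{th:main}) is that
\begin{quote}
\emph{an effective shift on $\Z^2$ is sofic if all its $n\times n$ patterns $P$ satisfy $\KT(P)\le(\log n)^{O(1)}$.}
\end{quote}
If the number of $n\times n$ patterns is $O(n^c)$, then $\KT(P)=O(n^\varepsilon)$ is enough, for some $\varepsilon=\varepsilon(c)>0$. This is a qualitative converse to Example~\ref{ex:deep}: \emph{every} effective non-sofic shift on $\Z^2$ of polynomial block complexity contains patterns that are hard to compute. Our theorem does not contain the results of \cite{destombes,cgpv}, which allow more information in a pattern. Its point is that nothing is assumed about the form of the descriptions.

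We also explain why we measure the time per letter. Consider instead the complexity used in \cite{dr}, with programs of length $O(\log n)$ that print the whole pattern in time $\poly(n)$. We show (Theorem~\ref{th:circuits}) that refuting the corresponding criterion would prove an exponential nondeterministic circuit lower bound for $\E$. Proving it would give all of $\E$ nondeterministic circuits of size $2^{(2/3+o(1))m}$.

\begin{remark}
The proof combines several ideas from complexity theory. A short program is almost determined by a random sample of its values \cite{occam}. A list of witnesses is certified to be complete by its length \cite{immerman,szelepcsenyi}. Several dependent choices can be fixed by maximizing one number \cite{krentel}; the ordered epitomes of \cite{dr} also determine a pattern through a maximum. Table lookups become local after sorting \cite{gs}. The new step is a way to check a sorted copy of the data without moving the data, for which a tiling has no room.
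\end{remark}

Section~\ref{s:prelim} fixes the notation. Section~\ref{s:main} contains the main theorem, an application, and the proof. Section~\ref{s:circuits} treats programs that print the whole pattern. The construction of the tiles, which uses standard tools, is in the Appendix.

\section{Preliminaries}\label{s:prelim}

\paragraph{Shift spaces}
Shifts are non-empty subsets of $\Sigma^{\Z^2}$ for a finite alphabet $\Sigma$. Intervals such as $[0,n)$ consist of integers, except for the unit interval in Corollary~\ref{cor:poly}. A pattern is \emph{globally admissible} if it occurs in a configuration of the shift. The \emph{block complexity} is the number of globally admissible $n\times n$ patterns. By compactness, the finite patterns that are not globally admissible in an effective shift can be enumerated.

Products, letter-to-letter images, and non-empty intersections of sofic shifts are sofic. Every sofic shift is the image of an SFT whose constraints involve only adjacent cells. We use two published theorems.
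\begin{itemize}
\item[(M)] Let $\tau$ be a substitution that replaces each letter of a finite alphabet by a $2\times2$ pattern. The configurations whose finite patterns each occur in some $\tau^k(a)$ form a sofic shift \cite{mozes}.
\item[(L)] Let $Y$ be an effective shift on $\Z$. The configurations on $\Z^2$ that repeat one and the same element of $Y$ in all rows form a sofic shift \cite{as,drs}.
\end{itemize}

\paragraph{Kolmogorov complexity and circuits}
Fix a universal multi-tape Turing machine $U$ with polynomial simulation overhead. As in \cite{dr}, $\CK^t(P)$ is the least length of a program that makes $U$ print $P$ within $t$ steps.

\begin{definition}
For a pattern $P$ on $[0,n)^2$, let $\KT(P)$ be the least value of $|\pi|+t$ such that, for every cell $z$ written in binary, $U(\pi,z)$ prints the letter $P(z)$ within $t$ steps.
\end{definition}

Up to a polynomial in $\KT(P)+\log n$, this is the measure of \cite{abkmr}, and also the circuit size of the function $z\mapsto P(z)$. Fewer than $2^{t+1}$ patterns of a given size have $\KT(P)\le t$. Logarithms are binary, and bounds involving $\log n$ are meant for $n\ge2$.

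Circuits have fan-in two, and their size counts the inputs. A \emph{nondeterministic} circuit has auxiliary inputs and accepts if some assignment to them gives the output~$1$. The class $\E$ consists of the languages decidable in time $2^{O(m)}$ on inputs of length $m$.

\section{Low KT complexity is sufficient for soficness}\label{s:main}

\begin{theorem}\label{th:main}
For every integer $c\ge1$ there is $\varepsilon>0$ such that an effective shift on $\Z^2$ is sofic in each of the following cases:
\begin{itemize}
\item[(a)] all globally admissible $n\times n$ patterns $P$ satisfy $\KT(P)=O(\log^c n)$;
\item[(b)] the block complexity is $O(n^c)$, and all globally admissible $n\times n$ patterns $P$ satisfy $\KT(P)=O(n^\varepsilon)$.
\end{itemize}
\end{theorem}

We deduce this from a more flexible statement, which is used again in Section~\ref{s:circuits}.

\begin{definition}\label{d:decoder}
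Let $p$ be a computable integer-valued upper bound for the block complexity of a shift $\Sh$, and put $M(n)=4n\,p(n)^2$. A \emph{decoder} for $(\Sh,p)$ is a computable family of total functions
\[
D_n:\{0,1\}^{L(n)}\times\bigl([0,M(n))\times[0,n)\bigr)\to\Sigma
\]
such that every globally admissible pattern on $[0,M(n))\times[0,n)$ equals $D_n(Q,\cdot)$ for some $Q$. The \emph{size} of the decoder is the least size of a nondeterministic circuit recognizing the graph of $D_n$.
\end{definition}

\begin{theorem}\label{th:decoder}
There is an absolute constant $\delta>0$ with the following property. If $\Sh$ is an effective shift on $\Z^2$ and $(\Sh,p)$ has a decoder of size $O(n^\delta)$, then $\Sh$ is sofic.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t(n)\ge\log n$ be a computable integer bound for $\KT(P)$, and write $M=M(n)$. A globally admissible $M\times n$ pattern is the bottom part of a globally admissible $M\times M$ pattern. We therefore get a decoder as follows: read $Q$ as a padded program of length at most $t(M)$, run $U$ on this program and $z$ for $t(M)$ steps, and return a default letter if no letter is printed. Its size is $O(t(M)^{C_0})$ for an absolute constant $C_0$.

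In case (a) take $t(n)=O(\log^cn)$ and $p(n)=2^{t(n)+1}$. Then $t(M)=O(\log^{c^2}n)$. In case (b) take $p(n)=O(n^c)$, so that $M=O(n^{2c+1})$, and choose a positive rational $\varepsilon\le\delta/(C_0(2c+1))$. In both cases Theorem~\ref{th:decoder} applies.
\end{proof}

Since $\KT$ is computable, the shift of \emph{all} configurations that satisfy a fixed bound $\KT(P)\le\lambda\log^cn$, with $\lambda$ an integer, is effective. So it is sofic if non-empty, and so is each of its effective subshifts.

The criterion can be verified one pattern at a time. Here is an illustration.

\begin{corollary}\label{cor:poly}
Fix $d$ and a coloring $\chi:[0,1)^r\to\Sigma$ of the real unit cube with semialgebraic color classes. Let $\mathcal P$ be the closure of the set of configurations
\[
z\mapsto\chi\bigl(f_1(z)\bmod 1,\ \ldots,\ f_r(z)\bmod1\bigr),
\]
where $f_1,\ldots,f_r$ range over the real polynomials in two variables of degree at most $d$. Then every effective subshift of $\mathcal P$ is sofic.
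\end{corollary}

\begin{proof}
We use a standard fact on threshold functions \cite{muroga}. Let $g$ be a real polynomial with bounded degree and a bounded number $k$ of variables. Then some polynomial with the same degree bound and integer coefficients of magnitude $\poly(H)$ has the same sign as $g$ on $[0,H)^k$. Indeed, the conditions ``$\ge1$'', ``$=0$'', ``$\le-1$'' at these integer points form a feasible linear system in boundedly many unknown coefficients. Take a basic solution by Cramer's rule and clear the denominator.

Every globally admissible pattern on $[0,n)^2$ comes from some $f_1,\ldots,f_r$, whose coefficients may be reduced modulo~$1$. Then $0\le f_i(z)\le\poly(n)$ on this square. Apply the fact to the polynomials $f_i(z)-y$ in the variables $z,y$. This lets us find $y_i=\lfloor f_i(z)\rfloor$ by binary search. Then apply it to $g(f_1(z)-y_1,\ldots,f_r(z)-y_r)$ for each of the finitely many polynomials $g$ that define $\chi$. The resulting signs determine the letter at $z$. The program has $O(\log n)$ bits and runs in polylogarithmic time, so Theorem~\ref{th:main}(a) applies.
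\end{proof}

\subsection{Block systems}

We first separate the geometry of tilings from the rest of the argument. Let $\Od$ be the ring of $2$-adic integers, and put $N_j=4^j$. Given $\omega\in\Od^2$, the \emph{address} of a cell $z$ is $z+\omega$.

A \emph{block of level $j$} is an $N_j\times N_j$ square whose lower left cell has an address $(\xi,\eta)\in N_j\Od^2$. Its \emph{number} is $\xi/N_j$, which can be reduced modulo any power of two. Each block is one of the $16$ \emph{children} of a block of the next level, its \emph{parent}. The \emph{zone} $\hat B$ of a block $B$ is the square with the same lower left cell and twice the side. We identify it with $Z_j=[0,2N_j)^2$.

\begin{definition}
A \emph{block system} consists of computable sequences of integers $w_j$, powers of two $R_j$, and nondeterministic circuits $\Phi_{j,a}$ for $0\le a<R_j$.

A \emph{solution} over $(x,\omega)\in\Sigma^{\Z^2}\times\Od^2$ gives every block of level $j$ a \emph{state} of $w_j$ bits, subject to the following condition. For each block $B$ of level $j$ with number $a$ modulo $R_j$, the circuit $\Phi_{j,a}$ accepts the states of the blocks of levels $j$ and $j-1$ inside $\hat B$. For $j=0$, the letters of $x$ in $\hat B$ take the place of the states of level $j-1$.

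The system \emph{defines} a shift $\Sh$ if for every $\omega$ and $x$ there is a solution over $(x,\omega)$ exactly when $x\in\Sh$.
\end{definition}

\begin{lemma}\label{l:systems}
There is an absolute constant $\gamma>0$ with the following property. Call a block system \emph{thin} if $w_j$ and the sizes of the $\Phi_{j,a}$ are $O(N_j^\gamma)$, uniformly in $a$. Then every shift defined by a thin block system is sofic.
\end{lemma}

This lemma is in the spirit of \cite{drs,cgpv}. We need a version in which the periods $R_j$ and the time to compute $\Phi_{j,a}$ are unrestricted, so we prove it in Appendix~\ref{appendix}.

A block can run many small checks at once by giving them to its descendants. Fix an integer $\kappa\ge1$ and write $j^\circ=\lfloor j/\kappa\rfloor$.

\begin{lemma}[parallel tests]\label{l:tests}
Let $\Psi_j(\sigma,u)$ be a computable sequence of nondeterministic circuits of size $O(N_j^{\gamma/(2\kappa)})$. Here $\sigma$ is a designated part of a state of level $j$, and $u\in\{0,1\}^{4(j-j^\circ)}$. To a thin system one can add the rule ``in every block of level $j$, the circuit $\Psi_j$ accepts $(\sigma,u)$ for all $u$'', and the system remains thin.
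\end{lemma}

\begin{proof}
A block of level $k$ stores an additional pair $(\sigma,u)$ for each $j$ with $j^\circ\le k\le j$. For $j=k$ the pair consists of its own $\sigma$ and the empty word. For $k>j^\circ$ the block checks that each child holds the same $\sigma$, with $u$ extended by four bits naming that child. For $k=j^\circ$ it runs $\Psi_j(\sigma,u)$. Thus every $u$ is tested by one descendant. Since $j<\kappa(k+1)$, a block of level $k$ handles $O(k+1)$ pairs, each at a cost of $O(N_k^{\gamma/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:decoder}}

Let us first explain the plan. Each block will describe its zone by a program and a short list of corrections. The program is chosen canonically from a sample of the letters. The block also lists the cells where its program disagrees with the programs of the level below. It is easy to check that a listed cell is such a cell. The whole difficulty is to check that none has been left out.

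To this end we give each block a score, which is maximal only if its list is complete. The maximum depends only on the sample and can be stored in a table, but this table is too large for one block. We spread it over a long row of blocks, and the row makes all its lookups in sorted order. Nothing has to travel from a block to its lookup, because both can recompute the sample from one program shared by the row. Finally we compare a single number, the sum of the scores.

The constants $\kappa$ and $\delta$ are chosen at the end.

\medskip
\noindent\underline{Stage 1: descriptions and samples.}
At level $j$ we use the function $D_n$ with $n=2N_j$. Let $s_j=O(N_j^\delta)$ be its size. A smallest circuit for its graph can be found by exhaustive search. As $D_n$ is total, any nondeterministic circuit can use $D_n$ as a subroutine, by guessing the value and verifying it.

Let $K_j$ be the least power of two that is at least $p(n)$, and put $R_j=2K_j^2$. A \emph{segment} is a row of $R_j$ consecutive blocks of level $j$ with numbers $0,\ldots,R_j-1$ modulo $R_j$. Since $R_j+1\le8p(n)^2$, the zones of these blocks lie in the $M(n)\times n$ rectangle that has the same lower left cell as the segment.

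A \emph{description of level $j$} is a pair $q=(Q,a)$ with $Q\in\{0,1\}^{L(n)}$ and $0\le a<R_j$. It describes the pattern
\[
[q](z)=D_n\bigl(Q,\ z+(aN_j,0)\bigr),\qquad z\in Z_j .
\]
Descriptions are binary strings of some length $\ell_j=O(s_j)$, and we also read them as non-negative integers.

Write a cell of $Z_j$ as $(u,v)$, where $u$ consists of the $2(j-j^\circ)$ leading bits of both coordinates and $v$ of the remaining bits. So $u$ has $4(j-j^\circ)$ bits, and $v$ takes $4N_{j^\circ}^2$ values. Put $e_j=8N_{j^\circ}^2$.

\begin{claim}\label{c:sample}
One can compute $2\ell_j+1$ affine maps $u\mapsto v$ over $\mathbb F_2$ such that the union $S_j\subseteq Z_j$ of their graphs has the following property. If $[q]$ and $[q']$ agree on $S_j$, then they differ in fewer than $e_j$ cells.
\end{claim}

\begin{proof}
Fix a set of at least $e_j$ cells, and let $X$ count those that lie on the graph of a random affine map. The mean $\mu$ of $X$ is at least $2$. The events for two distinct cells are independent if their $u$ differ, and disjoint otherwise. So the variance is at most $\mu$, and Chebyshev's inequality gives $\Pr[X=0]\le1/\mu\le1/2$.

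Hence $2\ell_j+1$ independent maps all miss the set with probability at most $2^{-2\ell_j-1}$. There are only $2^{2\ell_j}$ pairs $(q,q')$. Suitable maps therefore exist, and exhaustive search finds them.
\end{proof}

\noindent\underline{Stage 2: defects and scores.}
Let $j\ge1$. The square $Z_j$ is the disjoint union of $16$ translates $o_r+Z_{j-1}$, $r=1,\ldots,16$. Accordingly, the zone of a block $B$ is the disjoint union of the zones of $16$ blocks $C_1,\ldots,C_{16}$ of level $j-1$. The \emph{mosaic} of $16$ patterns on $Z_{j-1}$ is the pattern on $Z_j$ obtained by placing them at the offsets $o_r$.

Call two descriptions of level $j$ \emph{equivalent}, $q\approx q'$, if $[q]$ and $[q']$ agree on
\[
S_j\cup\bigcup_r\,(o_r+S_{j-1}).
\]
A \emph{tuple} $\bar q=(q_0,q_1,\ldots,q_{16})$ consists of a description $q_0$ of level $j$ and $16$ descriptions of level $j-1$. It \emph{fits} a description $q$ of level $j$ if
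\[
[q_0](z)=[q](z)\ \text{ for } z\in S_j,\qquad [q_r](z)=[q](o_r+z)\ \text{ for } z\in S_{j-1},\ r\ge1 .
\]

Fix an enumeration of forbidden patterns defining $\Sh$, with supports in $\mathbb N^2$. Let $\Fb_j$ consist of the patterns that appear in the first $j$ steps and have support in $[0,j)^2$. In a pattern on $Z_j$, we consider occurrences of these patterns only at cells $z$ with $z+[0,j)^2\subseteq Z_j$. A cell $z\in Z_j$ is a \emph{defect} of $\bar q$ if
\begin{itemize}
\item $[q_0]$ differs at $z$ from the mosaic of $[q_1],\ldots,[q_{16}]$, or
\item a pattern of $\Fb_j$ occurs in $[q_0]$ at $z$.
\end{itemize}
Let $\Def(\bar q)$ be the set of defects, and put $W=|Z_j|+1$. The \emph{score} of $\bar q$ is
\[
W\cdot(q_0+q_1+\cdots+q_{16})+|\Def(\bar q)| .
\]
Let $F(q)$ be the largest score of a tuple that fits $q$, or $0$ if there is no such tuple. The function $F$ is computable, and it is constant on equivalence classes.

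The tuples that fit $q$ form a Cartesian product, and $|\Def(\bar q)|<W$. Consequently:
\begin{equation}\label{eq:max}
\text{among the tuples that fit $q$, the one that is largest in every coordinate has score $F(q)$.}
\end{equation}

Next we compute a \emph{table}. Enumerate the patterns on $Z_j$ that are not globally admissible, until at most $K_j$ patterns of the form $[q]$ have not appeared. This happens eventually, since $K_j\ge p(2N_j)$. Among the descriptions of the surviving patterns, pick one from each equivalence class. We obtain pairwise inequivalent descriptions
\[
\theta_0,\ldots,\theta_{K'-1},\qquad 1\le K'\le K_j ,
\]
such that every $q$ with $[q]$ globally admissible is equivalent to one of them.

\medskip
\noindent\underline{Stage 3: the rules.}
Every block $B$ of level $j\ge0$ stores a description $q(B)$ and a \emph{patch} $\Delta(B)$, which is a partial map $Z_j\to\Sigma$ defined on fewer than $e_j$ cells. Let $P_B$ be the pattern $[q(B)]$ overwritten by the patch. At level $0$ the only rule is $P_B=x|_{\hat B}$.

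Now let $j\ge1$, $K=K_j$ and $R=R_j$. The block $B$ also stores a string $Q\in\{0,1\}^{L(2N_j)}$ and a list $\Lambda$ of at most $(j^2+17)e_j$ distinct cells of $Z_j$. With $a$ the number of $B$ modulo $R$, write
\[
q^*(B)=(Q,a),\qquad \bar q(B)=\bigl(q(B),q(C_1),\ldots,q(C_{16})\bigr),
\]
\[
f(B)=W\cdot\bigl(q(B)+q(C_1)+\cdots+q(C_{16})\bigr)+|\Lambda| .
\]
The first group of rules is as follows.
\begin{itemize}
\item[(R1)] All blocks of a segment hold the same $Q$.
\item[(R2)] The tuple $\bar q(B)$ fits $q^*(B)$.
\item[(R3)] Every cell of $\Lambda$ is a defect of $\bar q(B)$.
\item[(R4)] $P_B$ agrees with the mosaic of $P_{C_1},\ldots,P_{C_{16}}$ on $\Lambda$, on $\dom\Delta(B)$, and on each $o_r+\dom\Delta(C_r)$.
\item[(R5)] No pattern of $\Fb_j$ occurs in $P_B$ at a cell $z$ such that $z\in\Lambda$ or $z+[0,j)^2$ meets $\dom\Delta(B)$.
\end{itemize}

The second group performs the lookups. Cut each segment into $2K$ \emph{shelves} of $K$ consecutive blocks. Every block stores a \emph{label} $(i,\theta,\varphi)$ with $0\le i<K$. It also has two \emph{slots}, each of which is empty or contains a number $b\in[0,R)$.
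\begin{itemize}
\item[(R6)] All blocks of a shelf hold the same label $(i,\theta,\varphi)$. The block whose number is $i$ modulo $K$ checks that $i<K'$, $\theta=\theta_i$ and $\varphi=F(\theta_i)$.
\item[(R7)] If a slot of a block with label $(i,\theta,\varphi)$ contains $b$, then $(Q,b)\approx\theta$.
\item[(R8)] A segment has exactly $R$ filled slots. Their pairs $(i,b)$ strictly increase from left to right in lexicographic order.
\item[(R9)] In each segment, the sum of $\varphi$ over the filled slots equals the sum of $f(B)$ over the blocks.
\end{itemize}

These rules form a block system. Rules (R2) and (R7) are parallel tests as in Lemma~\ref{l:tests}; the block keeps copies of the descriptions involved. For a given $u$, the test examines the cells of $S_j$ with first component $u$. It also examines the translates of the cells of $S_{j-1}$ whose first component is a prefix of $u$. This covers all of $S_{j-1}$, because $j-j^\circ$ is non-decreasing.

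For (R8) and (R9), each block of a segment passes four registers to its right neighbor: the last pair seen, the number of filled slots so far, and the two partial sums. The first block initializes them and the last block checks them. For (R6), the circuit $\Phi_{j,a}$ needs only the table entry with index $a\bmod K$. The other rules are checked directly.

\medskip
\noindent\underline{Stage 4: a configuration with a solution belongs to $\Sh$.}
Fix a solution over $(x,\omega)$.

\begin{claim}\label{c:complete}
In every block $B$ of level $j\ge1$, the list $\Lambda$ contains all defects of $\bar q(B)$.
\end{claim}

\begin{proof}
By (R3) and (R2),
\begin{equation}\label{eq:onesided}
f(B)\ \le\ \text{score of }\bar q(B)\ \le\ F(q^*(B)).
\end{equation}
Consider the segment of $B$. Suppose that two of its slots contain the same $b$, and that their labels have indices $i$ and $i'$. By (R1), (R6) and (R7) we have $\theta_i\approx(Q,b)\approx\theta_{i'}$. Hence $i=i'$, which contradicts (R8).

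So the $R$ filled slots contain each $b\in[0,R)$ exactly once. The slot containing $b$ has $\varphi=F((Q,b))$. Rule (R9) now says that
\[
\sum_{B'} f(B')=\sum_{b=0}^{R-1}F((Q,b))=\sum_{B'}F(q^*(B')),
\]
where $B'$ ranges over the segment. Therefore \eqref{eq:onesided} is an equality for every block. In particular $|\Lambda|=|\Def(\bar q(B))|$, and the claim follows from (R3).
\end{proof}

We show by induction on the level that $P_B=x|_{\hat B}$. At level $0$ this is a rule. At a higher level, $P_B$ agrees with the mosaic of the $P_{C_r}$ on the cells named in (R4). Any other cell is untouched by the patches and, by Claim~\ref{c:complete}, is not a defect. So the two patterns agree there as well. By the induction hypothesis, this mosaic is $x|_{\hat B}$.

Suppose that a forbidden pattern occurs in $x$ at a cell $z$. Take $j$ so large that the pattern is in $\Fb_j$, and let $B$ be the block of level $j$ containing $z$. Since $j\le N_j$, we have $z+[0,j)^2\subseteq\hat B$, so the pattern occurs in $P_B$. By (R5), the square $z+[0,j)^2$ misses the patch. Then the pattern occurs in $[q(B)]$, so $z$ is a defect and $z\in\Lambda$. This contradicts (R5). Thus $x\in\Sh$.

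\medskip
\noindent\underline{Stage 5: every configuration of $\Sh$ has a solution.}
Let $x\in\Sh$ and let $\omega$ be arbitrary. For each segment, Definition~\ref{d:decoder} gives a string $Q$ such that $[q^*(B)]=x|_{\hat B}$ for all its blocks. (We make this choice at level $0$ too, although there $Q$ is not stored.)

For a block $B$ of level $j$, let $q(B)$ be the largest description whose pattern agrees with $x|_{\hat B}$ on $S_j$. By Claim~\ref{c:sample}, applied to $q(B)$ and $q^*(B)$, this pattern differs from $x|_{\hat B}$ in fewer than $e_j$ cells. Let $\Delta(B)$ correct these cells, so that $P_B=x|_{\hat B}$.

Let $j\ge1$. A defect of $\bar q(B)$ of the first kind lies in the domain of one of the $17$ patches. For a defect $z$ of the second kind, $z+[0,j)^2$ meets $\dom\Delta(B)$, because $x$ has no forbidden patterns. So there are at most $e_j+16e_{j-1}+j^2e_j\le(j^2+17)e_j$ defects, and we let $\Lambda$ list them all. Rules (R1)--(R5) hold.

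The tuple $\bar q(B)$ is the largest in every coordinate among those that fit $q^*(B)$. So \eqref{eq:max} gives
\begin{equation}\label{eq:honest}
f(B)=F(q^*(B)).
\end{equation}

It remains to fill the shelves of a segment. Each $(Q,b)$ describes a globally admissible pattern, so it is equivalent to exactly one $\theta_i$. Let $m_i$ be the number of values $b$ with $(Q,b)\approx\theta_i$. For $i=0,1,\ldots$ in turn, give the label $(i,\theta_i,F(\theta_i))$ to the next $\lceil m_i/(2K)\rceil$ shelves, and write these values of $b$ into their slots in increasing order. The number of shelves used is at most
\[
\frac{R}{2K}+K=2K,
\]
so there are enough. Any remaining shelves get the label $(0,\theta_0,F(\theta_0))$ and empty slots. Rules (R6)--(R8) hold by construction, and (R9) follows from \eqref{eq:honest}.

\medskip
\noindent\underline{Stage 6: the choice of parameters.}
Descriptions, labels and registers have $O(s_j+j)$ bits. Hence there is an absolute constant $C$ such that the test circuits have size $O((s_j+j)^C)$, while the states and all other rules have size $O((s_j+e_j+j)^C)$. The implied constants may depend on the shift and the decoder.

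We have $e_j\le8N_j^{2/\kappa}$. Choose $\kappa\ge2C/\gamma$ and then $\delta=\gamma/(2\kappa C)$. The tests have size $O(N_j^{\gamma/(2\kappa)})$, and everything else has size $O(N_j^\gamma)$. By Lemma~\ref{l:tests} the system is thin. By Stages 4 and 5 it defines $\Sh$, and Lemma~\ref{l:systems} completes the proof. \qed

\section{Programs that print the whole pattern}\label{s:circuits}

For positive integers $\lambda$ and $k$, let $\Sh_{\lambda,k}$ be the set of binary configurations whose $n\times n$ patterns, for all $n\ge2$, satisfy
\begin{equation}\label{eq:polytime}
\CK^{n^k}(P)\le\lambda\log n .
\end{equation}
These are the shifts $\Sh_{\lambda,T}$ of \cite{dr} with a polynomial time bound $T$. They are effective, and they are non-empty when $\lambda$ and $k$ are large. For $\beta>0$, consider the statement
\begin{center}
$(\mathrm H_\beta)$\quad every language in $\E$ has nondeterministic circuits of size $O(2^{\beta m})$ on inputs of length $m$.
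\end{center}
No $(\mathrm H_\beta)$ has been refuted. On the other hand, exponential lower bounds of this kind are standard assumptions in derandomization; see \cite{mv} and, for exponents close to $1$, \cite{dmoz}.

\begin{theorem}\label{th:circuits}
(a) Assume $(\mathrm H_\beta)$ for all $\beta>0$. Then every effective shift on $\Z^2$ whose globally admissible patterns satisfy \eqref{eq:polytime}, for some $\lambda$ and $k$, is sofic.

(b) Assume that $(\mathrm H_\beta)$ fails for some $\beta>2/3$. Then $\Sh_{\lambda,k}$ is not sofic for all sufficiently large $\lambda$ and $k$.
\end{theorem}

\begin{proof}
(a) Take $p(n)=2|\Sigma|n^\lambda$, so that $M=M(n)$ is polynomial in $n$. To define $D_n(Q,z)$, read $Q$ as a padded program of length at most $\lambda\log M$ and run it for $M^k$ steps. If it prints an $M\times M$ pattern, return the letter at $z$; otherwise return a default letter. This is a decoder.

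Encode the quadruples $(n,Q,z,D_n(Q,z))$ by strings of a length $m=\Theta(\log n)$ that depends only on $n$. They form a language in $\E$. For small enough $\beta$, the statement $(\mathrm H_\beta)$ shows that the decoder has size $O(n^\delta)$. Now apply Theorem~\ref{th:decoder}.

(b) We adapt the border argument of \cite{dls,dr}. Let $A\in\E$ have no nondeterministic circuits of size $O(2^{\beta m})$. Fix a rational $\varepsilon>0$ with $2/3+2\varepsilon<\beta$. For each $m$ put
\[
h=\lfloor m/3\rfloor,\qquad g=2^{\lceil\varepsilon m\rceil},\qquad N=g\,2^h .
\]
Split an input of length $m$ as $(u,i,j)$, where $i$ and $j$ have $h$ bits each. Let $x_{m,u}$ be the configuration with a $1$ at $(gi,gj)$ for each $(u,i,j)\in A$, and with $0$ elsewhere.

Consider an $n\times n$ pattern of $x_{m,u}$. If $n\le g$, it contains at most one $1$. If $n>g$, then $m=O(\log n)$, and the pattern is either zero or determined by $n$, $m$, $u$ and an offset of $O(\log n)$ bits. In both cases a program of length $O(\log n)$ prints it in time $\poly(n)$. So for all large $\lambda$ and $k$, all the configurations $x_{m,u}$ belong to $\Sh_{\lambda,k}$.

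Suppose that such an $\Sh_{\lambda,k}$ is the image of an SFT with constraints on adjacent cells. Let $P_u$ be the restriction of $x_{m,u}$ to $[0,N)^2$. Choose a preimage of $x_{m,u}$, and let $\partial_u$ be its restriction to the $O(N)$ cells surrounding this square. Every filling of the square that obeys the constraints together with $\partial_u$ projects to a globally admissible pattern, and some filling projects to $P_u$.

There are fewer than $2N^\lambda$ globally admissible $N\times N$ patterns. Read them as integers below $2^{N^2}$. Each nonzero difference has at most $N^2$ prime divisors. So there is a prime $\rho_u$ with $O(\log N)$ bits modulo which $P_u$ differs from all the others.

A nondeterministic circuit for $A$ now works as follows. It looks up $\partial_u$, $\rho_u$ and $P_u\bmod\rho_u$ in a table indexed by $u$. It guesses a filling of the square, and checks the constraints and the residue of the projection. If these checks succeed, the projection is $P_u$, and the circuit outputs its letter at $(gi,gj)$. The size is
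\[
\bigl(2^{m-2h}N+N^2\bigr)\,\poly(m)\le2^{(2/3+2\varepsilon)m}\,\poly(m)=O(2^{\beta m}),
\]
a contradiction.
\end{proof}

The shift in Example~\ref{ex:deep} is built by exhaustive search, and part (a) shows that a fully explicit replacement would be hard to obtain. Suppose that the list of all globally admissible $n\times n$ patterns of a shift can be printed in time $\poly(n)$. Then the shift is effective and satisfies \eqref{eq:polytime}. A proof that it is not sofic would therefore refute some $(\mathrm H_\beta)$.

\section{Conclusion}

For effective shifts on $\Z^2$ of polynomial block complexity, time-bounded Kolmogorov complexity now gives conditions in both directions. Soficness is impossible if every configuration contains patterns that are hard enough to compute \cite{dr}, and it is guaranteed if all patterns are easy enough to compute letter by letter. A quantitative gap remains between the two conditions, and we have not tried to optimize $\delta$.

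The block complexity enters our proof in one place: a segment must be long enough to hold the table, and it must still have a short program. We do not know whether this restriction is necessary.

\begin{problem*}
Is an effective shift on $\Z^2$ sofic whenever its globally admissible $n\times n$ patterns satisfy $\KT(P)\le n^{o(1)}$, with no further assumption on the block complexity?
\end{problem*}

\begin{thebibliography}{99}

\bibitem{abkmr} E.~Allender, H.~Buhrman, M.~Kouck\'y, D.~van Melkebeek, and D.~Ronneburger. Power from random strings. \emph{SIAM J. Comput.}, 35(6):1467--1493, 2006.

\bibitem{as} N.~Aubrun and M.~Sablik. Simulation of effective subshifts by two-dimensional subshifts of finite type. \emph{Acta Appl. Math.}, 126:35--63, 2013.

\bibitem{occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Inform. Process. Lett.}, 24(6):377--380, 1987.

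\bibitem{cgpv} A.~Callard, P.~Guillon, L.~Paviet Salomon, and P.~Vanier. Pimp my fixpoint: sofic realization of multidimensional substitution-based shift spaces. arXiv:2609.28207, 2026.

\bibitem{destombes} J.~Destombes. \emph{Algorithmic complexity and soficness of shifts in dimension two}. PhD thesis (in French), Universit\'e de Montpellier, 2021. arXiv:2309.12241.

\bibitem{dr} J.~Destombes and A.~Romashchenko. Resource-bounded Kolmogorov complexity provides an obstacle to soficness of multidimensional shifts. \emph{J. Comput. System Sci.}, 128:107--134, 2022. arXiv:1805.03929.

\bibitem{dmoz} D.~Doron, D.~Moshkovitz, J.~Oh, and D.~Zuckerman. Nearly optimal pseudorandomness from hardness. \emph{J. ACM}, 69(6), 2022.

\bibitem{dls} B.~Durand, L.~Levin, and A.~Shen. Complex tilings. \emph{J. Symbolic Logic}, 73(2):593--613, 2008.

\bibitem{drs} B.~Durand, A.~Romashchenko, and A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78(3):731--764, 2012.

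\bibitem{gs} Y.~Gurevich and S.~Shelah. Nearly linear time. In \emph{Logic at Botik '89}, LNCS 363, pages 108--118, 1989.

\bibitem{hochman} M.~Hochman. On the dynamics and recursive properties of multidimensional symbolic systems. \emph{Invent. Math.}, 176(1):131--167, 2009.

\bibitem{immerman} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J. Comput.}, 17(5):935--938, 1988.

\bibitem{kass-madden} S.~Kass and K.~Madden. A sufficient condition for non-soficness of higher-dimensional subshifts. \emph{Proc. Amer. Math. Soc.}, 141(11):3803--3816, 2013.

\bibitem{krentel} M.~Krentel. The complexity of optimization problems. \emph{J. Comput. System Sci.}, 36(3):490--509, 1988.

\bibitem{mv} P.~B. Miltersen and N.~V. Vinodchandran. Derandomizing Arthur--Merlin games using hitting sets. \emph{Comput. Complexity}, 14(3):256--279, 2005.

\bibitem{mozes} S.~Mozes. Tilings, substitution systems and dynamical systems generated by them. \emph{J. Analyse Math.}, 53:139--186, 1989.

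\bibitem{muroga} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{pavlov} R.~Pavlov. A class of nonsofic multidimensional shift spaces. \emph{Proc. Amer. Math. Soc.}, 141(3):987--996, 2013.

\bibitem{szelepcsenyi} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Inform.}, 26(3):279--284, 1988.

\bibitem{westrick} L.~B. Westrick. Seas of squares with sizes from a $\Pi^0_1$ set. \emph{Israel J. Math.}, 222:431--462, 2017.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{l:systems}}\label{appendix}

Let a thin system define $\Sh$. We build a sofic shift whose projection to $\Sigma$ is $\Sh$. The constants $\gamma$, $j_0$ and $r$ are fixed in the course of the proof, in this order. We write $\nu$ for the $2$-adic valuation.

\medskip
\noindent\underline{Stage 1: reducing the number of neighbors.}
The \emph{record} of a block consists of its state and copies of the states of its children. The \emph{word} of a block consists of its record, a copy of the record of its right neighbor, and a copy of the record of its parent. Each block checks the following.
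\begin{itemize}
\item Its copy of the right neighbor's record is correct.
\item If it is in the leftmost column of its parent, its copy of the parent's record is correct. Unless it is in the rightmost column, its right neighbor holds the same copy.
\item Its own state is entered correctly in its copy of the parent's record.
\item The circuit $\Phi_{j,a}$ accepts. For $j\ge1$, all inputs of this circuit are in the words of the block and of its upper neighbor.
\end{itemize}
Together these checks force all copies to be correct, so they are equivalent to the original system.

For $j\ge1$ they are expressed by one circuit $\Phi'$ of size $O(N_j^\gamma)$, computable from $j$ and the number of the block modulo $\max(R_j,4)$. This circuit reads the words of the block and of its right and upper neighbors, and the vertical position of the block in its parent. For a leftmost child it also reads the parent's word.

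\medskip
\noindent\underline{Stage 2: the skeleton.}
To an address $(\xi,\eta)$ with $\xi,\eta\ne0$ assign a letter that records
\begin{itemize}
\item the parities of $\nu(\xi)$ and $\nu(\eta)$, and the residues of $\xi$ and $\eta$ modulo $2^r$, where $r\ge1$;
\item two flags, which tell whether $\nu(\xi)=\nu(\eta)$ and whether $\nu(\xi)=\nu(\eta)+1$.
\end{itemize}
For $a,b\in\{0,1\}$, the letter at $(2\xi+a,2\eta+b)$ is a function of $a$, $b$ and the letter at $(\xi,\eta)$. Indeed, for $a=b=0$ the parities flip and the flags are unchanged. Otherwise one of the new valuations is $0$, and the new flags are determined by $a$, $b$ and $\xi\bmod2$. This defines a substitution on the letters that occur at positive integer addresses. By (M) its shift is sofic.

Every finite pattern of this shift occurs at positive integer addresses. By compactness of $\Od^2$, each configuration therefore has an $\omega$ for which the letters are as prescribed wherever $\xi,\eta\ne0$. Moreover, the residues are correct everywhere, and both flags are off where exactly one of $\xi,\eta$ is zero. Conversely, if no coordinate of $\omega$ is an integer, then the prescribed configuration belongs to the shift: each of its finite patterns depends only on $\omega$ modulo a power of two.

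\medskip
\noindent\underline{Stage 3: writing the circuits on the columns.}
A block of level $j\ge1$ is crossed by $v=2^{j-1}$ columns of valuation $j$, and by as many rows. We add a layer that is constant on columns. A column of valuation $j<\infty$ carries the parity of $j$ and a bit telling whether $j\ge j_0$. Suppose that $j\ge j_0$ and that it is the $i$-th column of valuation $j$ in the level-$j$ blocks it crosses, $0\le i<v$. All these blocks have the same number. The column then also carries the $i$-th symbol of the text of their circuit $\Phi'$, padded with blanks, and a mark if $i=0$.

This letter is computable from finitely many digits of the address $\xi\ne0$. Consider the sequences that agree with it, for some $\omega_1\in\Od$, at all positions with nonzero address. They form an effective shift on $\Z$: a word is forbidden once every residue class of $\omega_1$ modulo some $2^k$ is seen to contradict it. By (L) the layer is sofic.

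A similar layer is constant on rows. It carries the parity of $j$, the bit $j\ge j_0$, a mark on the first row of valuation $j$ in each block of level $j$, and the vertical position of this block in its parent.

We require the parities in these two layers to agree with those of the skeleton. This forces all layers to use the same $\omega$. Indeed, if $\nu(\omega_1-\omega_1')=k<\infty$, then an integer $y$ with $\nu(y+\omega_1)=k+1$ has $\nu(y+\omega_1')=k$.

\medskip
\noindent\underline{Stage 4: the computations.}
A \emph{node of level $j$} is a cell with $\nu(\xi)=\nu(\eta)=j$, where $j\ge j_0$. Nodes are recognized locally. We put a Wang tile from a fixed finite set on each node. Through all other cells, horizontal and vertical colors pass unchanged. For each $j\ge j_0$, the nodes of level $j$ then carry a tiling of a copy of $\Z^2$. The marks cut it into $v\times v$ squares, one for each block of level $j$.

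The tiles have several tracks, which do the following in every square.
\begin{enumerate}
\item The bottom row holds a binary string that begins with the word of the block. On the \emph{main track}, each bit is copied up its column within the square, and onto the edge entering the square from below. A diagonal signal from the lower left corner also turns each bit into the corresponding row, where it is copied onto the edge entering from the left.
\item The square thus sees the string of its upper neighbor on its top edges, and that of its right neighbor on its right edges. Two more tracks bring these strings to the bottom row, the second one by turning at the diagonal.
\item The horizontal colors have a \emph{reading track}, on which the tiles impose no constraint. At each cell with $\nu(\xi)=\nu(\eta)+1$ and $\nu(\eta)\ge j_0$, we require it to equal the main track of the vertical color.
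\item The square contains the space-time diagram of a fixed nondeterministic one-tape Turing machine. Its initial tape is the bottom row, with all the data above and the letters of the column and row layers. The machine evaluates $\Phi'$, and must accept without leaving the square.
\end{enumerate}

Let us check that item 3 delivers the parent's word. Measured from the left side of a leftmost child of level $j$, its nodes lie at $2^j(2i+1)$, and the columns of valuation $j+1$ lie at $2^j(4i+2)$. So the $i$-th of these columns passes between nodes $2i$ and $2i+1$ of the child's bottom row, and no other such column does.

Measured from the bottom of the child, this row is at height $2^j$. The next row of valuation $j+1$ is at height $2^{j+1}$, which is less than $N_j$ for $j\ge2$. Hence the vertical edge being crossed has its upper end in the parent, and its main track carries the $i$-th bit of the parent's string. The child thus reads the first $v/2$ bits of that string.

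The machine needs time and space polynomial in the size of $\Phi'$, that is, $O(N_j^{C_1\gamma})$ for an absolute constant $C_1\ge1$. Fix $\gamma<1/(2C_1)$. Since $v=\sqrt{N_j}/2$, there is $j_0\ge2$ such that for all $j\ge j_0$ the words, the circuit and the computation fit.

\medskip
\noindent\underline{Stage 5: the low levels.}
Choose $r$ so that the residues modulo $2^r$ determine the blocks of all levels $j\le j_0$ and their numbers modulo $\max(R_j,4)$. Write the word of each such block into its lower left cell, using one more finite alphabet. Finitely many local rules then express the checks of Stage~1 for $j<j_0$, including those that read $x$. One more local rule identifies the words of level $j_0$ with the words used by the tiles.

\medskip
We have combined sofic layers by local rules, so the result is sofic. Each of its configurations yields an $\omega$ and a solution over $(x,\omega)$. A row or column with address zero, if present, meets no node of finite level and does not alter the colors that cross it. So $x\in\Sh$. Conversely, let $x\in\Sh$ and choose $\omega$ with no integer coordinate. A solution over $(x,\omega)$, together with accepting computations, fills all the layers correctly. Hence the projection is exactly $\Sh$. \qed

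\end{document}
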